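# A sharp lower bound for the largest off-band entry of sample correlation matrices from stationary m-dependent normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_{n,m}$ be the largest sample correlation between coordinates more than $m$ apart, computed from $n$ observations of a $p$-dimensional stationary $m$-dependent normal population. Assuming only that $n\to\infty$ and $p/m\to\infty$, we determine the asymptotically smallest and largest distributions of $L_{n,m}$. Independence gives the largest. The smallest comes from the moving average with Fejér's sine weights. If $\log p=o(n^{1/2})$ and $m/\sqrt{\log p}\to c\in(0,\infty)$, the possible limits under the classical normalization are exactly the powers $F^\theta$ of the classical Gumbel law with $(2\Phi(\pi/c)-1)^2\le\theta\le1$. When $\log p=o(n^{1/5})$, the lower bound on $L_{n,m}$ extends to stationary $m$-dependent populations with uniformly sub-Gaussian coordinates.

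*Keywords.* Sample correlation matrices; Chen–Stein Poisson approximation; Extremal index; Fejér's inequality; $m$-dependence.

## 1. Introduction

A common way to test whether a high-dimensional covariance matrix is banded is to look at the largest sample correlation outside the band. The known limit laws for this statistic agree with the law under independence. This paper determines how far that agreement extends for stationary populations, and how large the disagreement can be afterwards.

Let $\mathcal M_{n,p}=(X_{k,i})$ be an $n\times p$ matrix whose rows are independent copies of $(X_1,\dots,X_p)$. Let $\hat\rho_{ij}$ be the Pearson correlation between its $i$-th and $j$-th columns. Define
$$L_{n,m}=\max_{1\le i<j\le p,\ j-i>m}\hat\rho_{ij},\qquad F(x)=\exp\Big(-\frac{e^{-x/2}}{4\sqrt{2\pi}}\Big),$$
$$T_n=4\sqrt{\log p}\,\Big(\sqrt{n-1}\,L_{n,m}-2\sqrt{\log p}+\frac{\log\log p}{4\sqrt{\log p}}\Big).$$

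For independent coordinates, Jiang [14] found the Gumbel limit of the largest absolute sample correlation, and Cai and Jiang [5] treated all growth rates of $p$ in the normal case. The off-band statistic was introduced by Cai and Jiang [4]. Their theorem was extended by Boucher et al. [3] and by Shao and Zhou [19].

**Lemma 1.1.** *(Theorem 2.3 in [19], normal case) Let the population be $m$-dependent and normal, with $p\to\infty$ and $\log p=o(n^{1/2})$. Suppose that, for a fixed $\delta\in(0,1)$, only $o(p)$ coordinates have a correlation of modulus above $1-\delta$ with another coordinate. Suppose also that $m=o(p^{\epsilon})$, where $\epsilon=(2\delta-\delta^2)/(4-2\delta+\delta^2)$. Then $n\max_{j-i>m}\hat\rho_{ij}^2-4\log p+\log\log p$ has limiting distribution function $F^2$.*

Equi-correlated, autoregressive and Toeplitz populations are studied in [10, 12, 15]. Zhang, Zhang and Ding [20] considered stationary 1-dependent populations and raised the question of other forms of weak dependence. Their off-band result is the following.

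**Lemma 1.2.** *(Theorem 1.6 in [20], first part) Let $m=1$, and let the population be normal with a tridiagonal correlation matrix whose adjacent correlations all equal $\rho_n$, where $\sup_n|\rho_n|<1/2$. If $p\to\infty$ and $\log p=o(n^{1/3})$, then $P(T_n\le x)\to F(x)$.*

The condition on $\rho_n$ is almost automatic, since every stationary 1-dependent sequence has $|\rho_n|\le1/2$. Thus stationarity itself supplies the gap $\delta$ that Lemma 1.1 assumes. When $m$ grows, this gap closes at rate $m^{-2}$, and large sample correlations can form clusters. We find the population that clusters most, for every $m=o(p)$ and with no relation between $n$ and $p$. Entries inside the band are not considered.

Several ingredients are classical. We use the Chen–Stein method [1] and the inequality of Fejér [11] and Egerváry and Szász [9]; see also [2]. Clustering in normal triangular arrays, including the index in Lemma 2.8, is due to Hsing, Hüsler and Reiss [13]. Our local analysis follows the scheme of Pickands [18], with a change of measure familiar from max-stable processes [16] and Gaussian interpolation [17]. Smooth correlation fields were studied by Cao and Worsley [6]. The contribution here is the solution of the extremal problem over all stationary $m$-dependent normal populations, together with estimates for $\hat\rho_{ij}$ that need no growth condition.

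Below, $\Phi$ is the standard normal distribution function, $C$ is an absolute constant that may change between lines, and limits are taken as $n\to\infty$. Section 2 contains the tools and three propositions. Section 3 proves the main results, Section 4 gives an application, and Section 5 proves four lemmas.

Let $\mathcal R_m$ be the set of correlation functions $r=(r_k)_{k\in\mathbb Z}$ of real stationary sequences such that $r_k=0$ for $|k|>m$.

**Assumption 1.3.** *The rows of $\mathcal M_{n,p}$ are i.i.d. $N_p(\boldsymbol\mu,(r_{i-j}))$, where $r\in\mathcal R_m$ may depend on $n$. Their law is denoted by $P_r$.*

**Assumption 1.4.** *The integers $m=m_n\ge1$ and $p=p_n$ satisfy $p/m\to\infty$.*

Let $r^*\in\mathcal R_m$ be the correlation function of the *Fejér population*
$$X_i^*=\sum_{j=1}^{m+1}w_j^*\xi_{i+j},\qquad w_j^*=\sqrt{\frac2{m+2}}\,\sin\frac{\pi j}{m+2},$$
where the $\xi_j$ are i.i.d. $N(0,1)$. For $m=1$ this is the endpoint $\rho_n=1/2$ of Lemma 1.2.

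Put $\nu=n-2$ and $\Theta(a)=2\Phi(a/2)-1$. For $t\in(0,1)$, let $q=q(t)$ be the probability that the sample correlation of two independent normal variables exceeds $t$. Set
$$u=\frac{t\sqrt\nu}{\sqrt{1-t^2}},\qquad \lambda=\frac{p^2q}{2},\qquad \vartheta=\Theta\Big(\frac{\pi u}{m}\Big).$$
Thus $q$ is the upper tail at $u$ of Student's distribution with $\nu$ degrees of freedom.

**Theorem 1.5.** *Under Assumptions 1.3 and 1.4, let $t=t_n$ satisfy $u\to\infty$. Then, uniformly in $r\in\mathcal R_m$,*
$$e^{-\lambda}-o(1)\le P_r(L_{n,m}\le t)\le e^{-\vartheta^2\lambda}+o(1).\tag{1}$$
*Both bounds are attained: the probability is $e^{-\lambda}+o(1)$ under independence and $e^{-\vartheta^2\lambda}+o(1)$ for $r=r^*$.*

When $m$ and $u$ are comparable, the minimizing population is asymptotically unique.

**Theorem 1.6.** *In the setting of Theorem 1.5, suppose that $\pi u/m\to a\in(0,\infty)$ and $\lambda\to\lambda_0\in(0,\infty)$. Then $P_r(L_{n,m}\le t)\to e^{-\Theta(a)^2\lambda_0}$ if and only if $m^2(1-r_1)\to\pi^2/2$. In that case $\sup_k|r_k-r_k^*|\to0$.*

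In a smaller range of dimensions, sub-Gaussian populations obey the same lower bound on $L_{n,m}$.

**Theorem 1.7.** *Replace Assumption 1.3 by the following: $(X_i)$ is a strictly stationary $m$-dependent sequence, possibly depending on $n$, with $EX_1=0$, $EX_1^2=1$ and $Ee^{X_1^2/B}\le2$ for a fixed $B$. If Assumption 1.4 holds, $\log p=o(n^{1/5})$ and $u\to\infty$, then $P(L_{n,m}\le t)\le e^{-\vartheta^2\lambda}+o(1)$.*

**Remark 1.8.** Nothing is lost by requiring $u\to\infty$. At the level where $q=m/p$, we have $u\to\infty$ and $\vartheta^2\lambda\to\infty$. Hence $P_r(L_{n,m}\le t)\to0$ at that level and at all lower ones.

**Remark 1.9.** Stationarity is essential. Repeating each of $p/(m+1)$ independent variables $m+1$ times, as in an example from [4], gives an $m$-dependent population with the factor $(m+1)^{-2}$ in place of $\vartheta^2$. This violates (1) already for $m=1$.

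**Corollary 1.10.** *Under Assumptions 1.3 and 1.4, let $\log p=o(n^{1/2})$.*

*(i) Suppose $m/\sqrt{\log p}\to c\in[0,\infty)$, and put $\theta_c=(2\Phi(\pi/c)-1)^2$, with $\theta_0=1$. Then $T_n$ is tight, and each subsequential limit has distribution function $F^\theta$ for some $\theta\in[\theta_c,1]$. Every such $\theta$ occurs for some sequence of populations, and $r^*$ gives $\theta_c$.*

*(ii) Suppose $m/\sqrt{\log p}\to\infty$, and put $\ell=\log(p/m)$. Then*
$$\sup_{r\in\mathcal R_m}P_r\Big(4\sqrt\ell\Big(\sqrt{n-1}\,L_{n,m}-2\sqrt\ell-\frac{\log\ell}{4\sqrt\ell}\Big)\le x\Big)\to F(x)^{2\pi},$$
*and the probability under $r^*$ has the same limit.*

The iterated logarithm in (ii) has the opposite sign to the one in $T_n$.

**Corollary 1.11.** *Under Assumptions 1.3 and 1.4,*
$$\sup_{r\in\mathcal R_m}\ \sup_{0<t<1}\big|P_r(L_{n,m}\le t)-e^{-\lambda}\big|\to0$$
*if and only if $m^2=o\big(n(p^{4/(n-2)}-1)\big)$. When $\log p=O(n)$, this condition reads $m=o(\sqrt{\log p})$.*

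## 2. Auxiliary Results

After an orthogonal transformation of the observations, we may write
$$\hat\rho_{ij}=\langle U_i,U_j\rangle,\qquad U_i=V_i/|V_i|,\qquad V_i\in\mathbb R^{\nu+1}.$$
Here the $\nu+1$ coordinate sequences of $(V_i)_{i\in\mathbb Z}$ are independent centered stationary normal sequences with covariance $r$. Let $(V_i',U_i')$ be an independent copy, and define
$$\rho_{kl}=\langle U_k,U_l'\rangle,\qquad A_{kl}=\{\rho_{kl}>t\},\qquad Y_{kl}=u^2(\rho_{kl}/t-1).$$
The symbol $\succ$ denotes lexicographic order, and $\mathcal E$ is a standard exponential variable independent of everything else. In this section and in Section 5, Assumptions 1.3 and 1.4 hold, $u\to\infty$, and $n$ is large.

### 2.1. Some Technical Tools

**Lemma 2.1.** *([1], Theorem 1) Let $(B_\alpha)$ be finitely many events. Suppose each $B_\alpha$ is independent of the family $\{B_\beta:\beta\notin N_\alpha\}$, where $\alpha\in N_\alpha$. Then*
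$$\Big|P\Big(\bigcap_\alpha B_\alpha^c\Big)-e^{-\sum_\alpha P(B_\alpha)}\Big|\le\sum_\alpha\sum_{\beta\in N_\alpha}P(B_\alpha)P(B_\beta)+\sum_\alpha\sum_{\beta\in N_\alpha\setminus\{\alpha\}}P(B_\alpha\cap B_\beta).$$

**Lemma 2.2.** *([9, 11]) If $r\in\mathcal R_m$ and $k\ge1$, then $|r_k|\le\cos\big(\pi/(\lfloor m/k\rfloor+2)\big)$. Moreover, $r_1^*=\cos(\pi/(m+2))$.*

*Proof.* By the Fejér–Riesz theorem, $r_k=\sum_jw_jw_{j+k}$ for a unit vector $w\in\mathbb R^{m+1}$. The quadratic form $\sum_jw_jw_{j+1}$ has eigenvalues $\cos(\pi j/(m+2))$, $1\le j\le m+1$, and top eigenvector $w^*$. This settles $k=1$. For general $k$, apply this case to $(r_{kj})_j\in\mathcal R_{\lfloor m/k\rfloor}$. □

We shall use two consequences:
$$1-|r_k|\ge1-\cos\frac{\pi k}{3m}\ge\frac{k^2}{2m^2}\quad(1\le k\le m),\qquad 1-r_k^*\le k^2(1-r_1^*)\le\frac{\pi^2k^2}{2m^2}.\tag{2}$$
The second follows from the triangle inequality in $L^2$.

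**Lemma 2.3.** *([7, 8]) Let $Z_1,\dots,Z_n$ be i.i.d. centered vectors in $\mathbb R^N$, $N\ge2$, whose coordinates have variance one and satisfy $Ee^{|Z_{1j}|/B}\le2$. Let $M$ be the largest coordinate of $n^{-1/2}\sum_kZ_k$, and let $M_0$ be that of a centered normal vector with the same covariance. Then, for $\epsilon>0$,*
$$\sup_x|P(M\le x)-P(M_0\le x)|\le C_B\Big(\frac{\log^5(Nn)}n\Big)^{1/4},\qquad \sup_xP(|M_0-x|\le\epsilon)\le C\epsilon\sqrt{\log N}.$$

**Lemma 2.4.** *We have $\nu t^2\to\infty$ and, for each $y\in\mathbb R$,*
$$q\sim\frac{(1-t^2)^{\nu/2}}{t\sqrt{2\pi\nu}},\qquad \frac{P(Y_{00}>y)}q\to e^{-y}.$$

*Proof.* First, $\nu t^2=(\nu^{-1}+u^{-2})^{-1}\to\infty$. The density of $\rho_{00}$ is $c_\nu(1-x^2)^{(\nu-2)/2}$, where $c_\nu\sim\sqrt{\nu/(2\pi)}$. For $x=t(1+y/u^2)$,
$$\frac{1-x^2}{1-t^2}=1-\frac{2y+y^2/u^2}{\nu}.\tag{3}$$
The positive part of (3), raised to the power $(\nu-2)/2$, tends locally uniformly to $e^{-y}$ and is at most $e^{-y/2}$ for $y\ge0$. Both claims follow by dominated convergence. □

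The next four lemmas are proved in Section 5.

**Lemma 2.5.** *For $k\ne0$ and every $l$,*
$$P(A_{00}\cap A_{kl})\le\frac{100\,q}{u^4(1-|r_k|)^2}.$$
*If $|k|>m$, this probability equals $q^2$. The same statements hold with the roles of $k$ and $l$ exchanged.*

**Lemma 2.6.** *For $y\in[0,1]$, $\epsilon\in(0,1]$ and every $k$,*
$$P(Y_{00}>-y,\ Y_{k0}\le-y-\epsilon)\le Cq\,u^4(1-r_k)^2\epsilon^{-4}.$$

By a diagonal argument, every subsequence has a further subsequence along which
$$2u^2(1-|r_k|)\to\gamma_k\in[0,\infty]\quad\text{and}\quad\operatorname{sgn}r_k\to\sigma_k\qquad\text{for all }k.\tag{4}$$
For a centered sequence with covariance $r$, we have $\sqrt{2(1-|r_{k-l}|)}=\min_\pm\|X_k\pm X_l\|_2$. Hence $\Gamma=\{k:\gamma_k<\infty\}$ is a subgroup of $\mathbb Z$, and $\sigma_{k-l}=\sigma_k\sigma_l$ on $\Gamma$.

Let $(W_k)_{k\in\Gamma}$ be centered and normal with $W_0=0$ and $E(W_k-W_l)^2=\gamma_{k-l}$. It exists as the limit in law of $u(\sigma_kX_k-X_0)$. Put $S_k=W_k-\gamma_k/2$, and let $S'$ be an independent copy of $S$.

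**Lemma 2.7.** *Assume (4). Conditionally on $A_{00}$, the finite-dimensional distributions of $u^2(\sigma_k\sigma_l\rho_{kl}/t-1)$, $(k,l)\in\Gamma^2$, converge to those of $\mathcal E+S_k+S_l'$.*

**Lemma 2.8.** *Let $(W_k)_{k\in\mathbb Z}$ be any centered normal sequence with $W_0=0$ and $E(W_k-W_l)^2=\gamma_{k-l}$. Define $S,S'$ as above, and set $h(\gamma)=P(\mathcal E+S_k\le0\text{ for all }k\ge1)$.*

*(i) $P\big(\mathcal E+S_k+S_l'\le0\text{ for all }(k,l)\succ0\big)=h(\gamma)^2$.*

*(ii) If $a>0$ and $\gamma_k\ge a^2k^2$ for all $k$, then $h(\gamma)\ge\Theta(a)$. Equality holds if and only if $\gamma_1=a^2$.*

### 2.2. Three Propositions

Set $b=\lceil\sqrt{pm}\,\rceil$ and $N=\lfloor p/(b+m)\rfloor$, so that $b,N\to\infty$ and $Nb\sim p$. In $\{1,\dots,p\}$, choose $N$ blocks of $b$ consecutive indices, separated by gaps of $m$ indices. Let $L'$ be the maximum of $\hat\rho_{ij}$ over $i$ and $j$ in different blocks. Define
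$$\theta_n=\frac1{b^2q}P\Big(\bigcup_{1\le k,l\le b}A_{kl}\Big)\le1.$$
The first proposition reduces the problem to the study of $\theta_n$.

**Proposition 2.9.** *If $\lambda=O(1)$, then both $P_r(L_{n,m}\le t)$ and $P_r(L'\le t)$ equal $e^{-\theta_n\lambda}+o(1)$.*

*Proof.* The maximum $L'$ omits $o(p^2)$ off-band pairs, each of which exceeds $t$ with probability $q$. So the two probabilities differ by $o(1)$.

For distinct blocks $I,J$, let $B_{IJ}$ be the event that $\hat\rho_{ij}>t$ for some $i\in I$ and $j\in J$. The blocks are independent. Hence $P(B_{IJ})=\theta_nb^2q$, and $B_{IJ}$ is independent of the family of events involving neither $I$ nor $J$.

Let $I,J,J'$ be distinct. For $j\in J$ and $j'\in J'$, the vectors $U_j,U_{j'}$ are independent and uniform given the block $I$. The union bound therefore gives $P(B_{IJ}\cap B_{IJ'})\le b^4q^2$. The error in Lemma 2.1 is thus at most $2N^3b^4q^2\le8\lambda^2/N\to0$. Finally, $\binom N2\theta_nb^2q=\theta_n\lambda+o(1)$. □

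The second proposition solves the extremal problem when $m=O(u)$.

**Proposition 2.10.** *Assume (4), $\lambda=O(1)$ and $\pi u/m\to a\in(0,\infty]$. Then $\theta_n$ converges to a number $\theta\ge\Theta(a)^2$ that depends only on $(\gamma,\sigma)$. If $a<\infty$, equality holds if and only if $m^2(1-r_1)\to\pi^2/2$.*

*Proof. Step 1: the limit.* Classifying by the last exceedance in the box $\mathcal B=\{1,\dots,b\}^2$ gives
$$\theta_n=b^{-2}\sum_{\alpha\in\mathcal B}P\big(\text{no }A_\beta\text{ occurs with }\beta\in\mathcal B,\ \beta\succ\alpha\ \big|\ A_\alpha\big).$$
Let $\pi_K$ be the conditional probability, given $A_{00}$, that no $A_\beta$ occurs with $\beta\succ0$ and $|\beta|_\infty\le K$. There are $8d$ points with $|\beta|_\infty=d$. By stationarity, Lemma 2.5 and (2),
$$|\theta_n-\pi_K|\le\frac{4K}b+b^2q+\sum_{d>K}8d\cdot400\Big(\frac m{ud}\Big)^4\le\frac{1600(m/u)^4}{K^2}+o(1).$$

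Put $\Lambda=\{(k,l)\in\Gamma^2:\sigma_k=\sigma_l\}$. For $\beta\notin\Lambda$ we have $P(A_\beta\mid A_{00})\to0$. This follows from Lemma 2.5 if $\beta\notin\Gamma^2$. Otherwise it follows from Lemma 2.7, which gives $\rho_\beta/t\to-1$ in conditional probability. Applying Lemma 2.7 on $\Lambda$ and then letting $K\to\infty$, we obtain
$$\theta_n\to\theta:=P\big(\mathcal E+S_k+S_l'\le0\text{ for all }(k,l)\in\Lambda,\ (k,l)\succ0\big).$$

*Step 2: the inequality.* If $\Gamma=\{0\}$, then $\theta=1$. By (2), this covers the case $a=\infty$.

Otherwise $a<\infty$, $m\to\infty$, and $\Gamma=g\mathbb Z$ for some $g\ge1$. Lemma 2.2 gives $\gamma_k\ge a^2k^2$ for all $k$ simultaneously. Enlarging $\Lambda$ to $\Gamma^2$ and applying Lemma 2.8 yields
$$\theta\ge h\big((\gamma_{gk})_k\big)^2\ge\Theta(ga)^2\ge\Theta(a)^2.\tag{5}$$

*Step 3: equality.* Let $a<\infty$. The condition $m^2(1-r_1)\to\pi^2/2$ means that $\gamma_1=a^2$ and $\sigma_1=1$. In that case $\Lambda=\mathbb Z^2$, and (5) consists of equalities.

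Conversely, $\theta=\Theta(a)^2$ forces $g=1$ and $\gamma_1=a^2$. Since $\gamma_k\le k^2\gamma_1$, we then have $\gamma_k=a^2k^2$. Hence
$$S_k+S_l'=\frac{a^2}2\big(|z|^2-|(k,l)-z|^2\big),\qquad z\sim N_2(0,a^{-2}I).$$
If $\sigma_1=-1$, then $\Lambda=\{(k,l):k+l\text{ even}\}$. When $z$ is near $(0,3/4)$ and $\mathcal E$ is small, all constraints indexed by $\Lambda$ hold, but the constraint at $(0,1)$ fails. The first inequality in (5) is then strict. Hence $\sigma_1=1$. □

The third proposition shows that the Fejér population can be observed on a coarse grid.

**Proposition 2.11.** *Let $r=r^*$, $\eta\in(0,1]$ and $g=2^J\le m$. Let $L^{(g)}$ be the maximum of $\langle U_i,U_j\rangle$ over $i,j\in\{0,g,\dots,g\lceil p/g\rceil\}$ with $j-i>m$. Then*
$$P\big(L_{n,m}>t,\ L^{(g)}\le t(1-\eta/u^2)\big)\le\frac{C\lambda u^4g^2}{m^4\eta^4}.$$

*Proof.* Take a pair with $j-i>m$. Round $i$ down and $j$ up to multiples of $2^s$, and call the results $i_s$ and $j_s$. Consider the path
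$$(i_s,j_s)\to(i_{s+1},j_s)\to(i_{s+1},j_{s+1}),\qquad 0\le s<J.$$
Each nontrivial step moves one index by $2^s$, away from the other. The vectors with left indices thus remain independent of those with right indices. So the two correlations in such a step have the joint law of $(\rho_{00},\rho_{2^s,0})$. Over all starting pairs, there are at most $Cp^24^{-s}$ distinct steps at scale $s$.

Allot $\epsilon_s=(\eta/12)(2^s/g)^{1/4}$ to each of the two steps at scale $s$. The total along a path is less than $\eta$. On the event in the proposition, some step takes $u^2(\langle U_i,U_j\rangle/t-1)$ from above $-y$ to at most $-y-\epsilon_s$, where $y$ is the sum of the preceding allotments. By Lemma 2.6 and (2), this has probability at most
$$\sum_{s<J}Cp^24^{-s}\cdot q\,\frac{u^416^s}{m^4}\cdot\frac g{2^s\eta^4}\le\frac{C\lambda u^4g^2}{m^4\eta^4}.\qquad\square$$

## 3. Proofs of Main Results

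### 3.1. Proof of Theorem 1.5

It suffices to treat an arbitrary sequence of populations. Passing to a subsequence, we may assume that (4) holds, that $P_r(L_{n,m}\le t)$ tends to a limit $P_0$, and that $\lambda$, $u/m$ and $\vartheta^2\lambda$ converge in $[0,\infty]$. Write $\tau=\lim\vartheta^2\lambda$.

The left inequality in (1) is trivial if $\lambda\to\infty$. Otherwise it follows from Proposition 2.9 and $\theta_n\le1$. Under independence, the events $A_{kl}$ are pairwise independent, so $\theta_n\ge1-b^2q$. This gives equality for bounded $\lambda$. If $\lambda\to\infty$, raise $t$ until $\lambda=M$ to get $P_0\le e^{-M}$ for every $M$.

For the right inequality and its attainment, we distinguish three cases.

*Case (i): $\tau<\infty$ and $\lim u/m>0$.* Here $\lambda$ is bounded, and both claims follow from Propositions 2.9 and 2.10. Note that $m^2(1-r_1^*)\to\pi^2/2$ whenever $m\to\infty$.

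*Case (ii): $\tau<\infty$ and $u/m\to0$.* Fix $\delta\in(0,1)$. Choose a power of two $g$ with $\delta\le\pi ug/m<2\delta$. Along a further subsequence, $\pi ug/m\to a\in[\delta,2\delta]$.

The thinned population $(X_{gi})_i$ is stationary and $m'$-dependent, where $m'=\lfloor m/g\rfloor$. Its dimension is $p'\sim p/g$, so $p'/m'\to\infty$ and $\pi u/m'\to a$. Its off-band pairs are off-band pairs of the original population. Since $\Theta(x)\sim x/\sqrt{2\pi}$ as $x\to0$, we have
$$\frac{\pi u^2\lambda}{2m^2}\to\tau,\qquad \frac{p'^2q}2\to\frac{2\pi\tau}{a^2}.$$
Case (i), applied to the thinned population, gives
$$P_0\le\exp\big(-2\pi\tau\,\Theta(a)^2/a^2\big).$$
Letting $\delta\to0$ gives $P_0\le e^{-\tau}$.

Now let $r=r^*$. By (2), $m'^2(1-r_g^*)\le\pi^2/2$. Lemma 2.2, applied to the thinned population, shows that this quantity tends to $\pi^2/2$. So the equality case of Proposition 2.10 applies to $L^{(g)}$.

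By Lemma 2.4 and (3), replacing $t$ by $t(1-\eta/u^2)$ multiplies $q$ by $e^\eta+o(1)$ and $u$ by $1+o(1)$. Propositions 2.9–2.11 therefore give
$$P_0\ge\exp\big(-2\pi e^\eta\tau\,\Theta(a)^2/a^2\big)-C\tau\delta^2\eta^{-4}.$$
Letting $\delta\to0$ and then $\eta\to0$ gives $P_0\ge e^{-\tau}$.

*Case (iii): $\tau=\infty$.* For each $n$, the quantity $\vartheta^2\lambda$ is continuous in $t$ and tends to $0$ as $t\uparrow1$. Raise $t$ until it equals $M$. The previous cases give $P_0\le e^{-M}$ for every $M$, so $P_0=0$. □

### 3.2. Proof of Theorem 1.6

The equivalence follows from Propositions 2.9 and 2.10, applied along subsequences that satisfy (4).

Suppose $m^2(1-r_1)\to\pi^2/2$, and take $w$ as in the proof of Lemma 2.2. Then
$$r_1^*-r_1\ge\Big(\cos\frac\pi{m+2}-\cos\frac{2\pi}{m+2}\Big)\big(1-\langle w,w^*\rangle^2\big).$$
The left side is $o(m^{-2})$, while the first factor on the right is asymptotic to $3\pi^2/(2m^2)$. Hence $\sup_k|r_k-r_k^*|\le2\min_\pm|w\pm w^*|\to0$. □

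### 3.3. Proof of Theorem 1.7

Let $r\in\mathcal R_m$ be the correlation function of the population. Consider the products $X_iX_j$ with $i<j$ in different blocks. They are centered, have variance one, and satisfy $Ee^{|X_iX_j|/B}\le2$.

The blocks are independent. So the covariance of $X_iX_j$ and $X_{i'}X_{j'}$ is $r_{i-i'}r_{j-j'}$ if the two products use the same pair of blocks, and zero otherwise. These covariances are the same as for the normal population with correlation function $r$.

Bernstein's inequality and the union bound show that
$$\max_i\Big|\frac1n\sum_kX_{k,i}\Big|,\qquad \max_i\Big|\frac1n\sum_kX_{k,i}^2-1\Big|,\qquad \max_{i,j}\Big|\frac1n\sum_kX_{k,i}X_{k,j}\Big|$$
are all $O_P(\sqrt{\log p/n})$, where $i,j$ range over different blocks. Thus, for both populations,
$$\sqrt n\,L'=\max_{i,j}\frac1{\sqrt n}\sum_kX_{k,i}X_{k,j}+O_P\Big(\frac{\log p}{\sqrt n}\Big).$$
By Lemma 2.3, $P(L'\le t)=P_r(L'\le t)+o(1)$. For bounded $\lambda$, Proposition 2.9 now gives
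$$P(L_{n,m}\le t)\le P(L'\le t)=P_r(L_{n,m}\le t)+o(1).$$
This proves the claim in Case (i) of Section 3.1. The upper bounds in Cases (ii) and (iii) were deduced from Case (i) by thinning the population and raising $t$. Both operations preserve the present hypotheses. □

### 3.4. Proofs of Corollaries 1.10 and 1.11

For Corollary 1.10(i), the event $\{T_n\le x\}$ corresponds to a level with
$$\nu t^2=4\log p-\log\log p+x+o(1).$$
Since $\nu t^4\to0$, Lemma 2.4 gives $\lambda\to-\log F(x)$. Also $u\sim2\sqrt{\log p}$, so $\pi u/m\to2\pi/c$ and the limits in (4) do not depend on $x$. Propositions 2.9 and 2.10 give tightness, the form of the limits, and the claim about $r^*$.

Now fix $\theta\in[\theta_c,1]$. Consider the populations $\sqrt s\,X_i^*+\sqrt{1-s}\,\xi_i'$, $0\le s\le1$, where the $\xi_i'$ are i.i.d. $N(0,1)$ and independent of $X^*$. Since $L_{n,m}$ has no atoms, $P(T_n\le0)$ is continuous in $s$. Its values at the endpoints tend to $F(0)$ and $F(0)^{\theta_c}$. We can therefore choose $s_n$ so that it tends to $F(0)^\theta$. Every subsequential limit is then $F^\theta$.

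In Corollary 1.10(ii), we have $\nu t^2=4\ell+\log\ell+x+o(1)$ and $u/m\to0$. By Lemma 2.4,
$$\vartheta^2\lambda\sim\frac{2\pi\ell}{m^2}\cdot\frac{p^2}2\cdot\frac{(m/p)^2e^{-x/2}}{2\sqrt{2\pi}\,\ell}=-2\pi\log F(x),$$
and Theorem 1.5 applies.

For Corollary 1.11, choose $t$ so that $\lambda$ equals a fixed positive number. Then $u\to\infty$. Put $y=-(\nu/2)\log(1-t^2)$. Lemma 2.4 gives
$$y=2\log p-\tfrac12\log(\nu t^2)+O(1).$$
As $1\le\nu t^2\le\min(\nu,2y)$, it follows that $y=2\log p+o(\min(\nu,\log p))$. Hence
$$u^2=\nu(e^{2y/\nu}-1)\sim\nu(p^{4/\nu}-1).\tag{6}$$
If $m=o(u)$, then $\vartheta\to1$ at each such level, and monotonicity in $t$ makes the convergence from Theorem 1.5 uniform. Otherwise, at the level $\lambda=1$, the factor $\vartheta$ stays away from $1$ along a subsequence, and the approximation fails for $r^*$. □

## 4. Testing the covariance structure

For a stationary normal population, consider the hypothesis $H_0:r\in\mathcal R_m$ under Assumption 1.4. Given $\alpha\in(0,1)$, define $t_\alpha$ by $p^2q(t_\alpha)/2=-\log(1-\alpha)$, and reject $H_0$ when $L_{n,m}>t_\alpha$. Theorem 1.5 gives
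$$\sup_{r\in\mathcal R_m}P_r(\text{reject})\to\alpha,\qquad \inf_{r\in\mathcal R_m}P_r(\text{reject})=1-(1-\alpha)^{\vartheta^2}+o(1),$$
where $\vartheta$ can be computed from (6).

The test therefore has asymptotic size $\alpha$ for every $m=o(p)$, at every growth rate of $p$. It can nevertheless be very conservative at particular populations. If $\log p=o(n)$ and $m\sim10\sqrt{\log p}$, the nominal $5\%$ test rejects the Fejér population with limiting probability about $0.31\%$.

## 5. Proofs of Lemmas 2.5, 2.6, 2.7 and 2.8

### 5.1. Proof of Lemma 2.5

If $|k|>m$, then $U_0$ and $U_k$ are independent and uniform given $V'$, so the probability is $q^2$.

In general, let $f(v,v')$ be the indicator of $\langle v,v'\rangle>t|v||v'|$. Let $f_{ij}$ be its Hermite component of degree $i$ in $v$ and degree $j$ in $v'$. Mehler's formula gives
$$P(A_{00}\cap A_{kl})=\sum_{i,j\ge0}r_k^ir_l^j\|f_{ij}\|_2^2\le\sum_{i,j\ge0}|r_k|^i\|f_{ij}\|_2^2.$$
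By rotation invariance, the last sum is the probability that two standard normal vectors with correlation $|r_k|$ both lie in the cone
$$\{(x,y)\in\mathbb R\times\mathbb R^\nu:\ x>u|y|/\sqrt\nu\}.$$
Up to a positive factor, these vectors are $(x,y)\pm\delta(x',y')$. Here $(x,y)$ and $(x',y')$ are independent and standard normal, and $\delta^2=(1-|r_k|)/(1+|r_k|)$.

Let $y'_\perp$ be the component of $y'$ orthogonal to $y$. Adding the two cone inequalities gives
$$x>\frac u{2\sqrt\nu}\big(|y+\delta y'|+|y-\delta y'|\big)\ge\frac u{\sqrt\nu}\big(|y|^2+\delta^2|y'_\perp|^2\big)^{1/2}.$$
For the last step, change the sign of $y'_\perp$ in the second norm and use the triangle inequality.

The variable $|y'_\perp|^2$ is $\chi^2_{\nu-1}$ and independent of $(x,y)$. The function $e^{z^2/2}(1-\Phi(z))$ is decreasing. So the probability is at most
$$q\,E\exp\Big(-\frac{u^2\delta^2\chi^2_{\nu-1}}{2\nu}\Big)=q\Big(1+\frac{u^2\delta^2}\nu\Big)^{-(\nu-1)/2}.$$
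For $\nu\ge5$ and $z\ge0$, Bernoulli's inequality gives $(1+z/\nu)^{(\nu-1)/4}\ge z/5$. Since $\delta^2\ge(1-|r_k|)/2$, the lemma follows. □

### 5.2. Proof of Lemma 2.6

Put $\rho=\rho_{00}$, $\Delta=|U_k-U_0|$ and $\omega=\langle U_0,U_k\rangle=1-\Delta^2/2$. By rotation invariance,
$$\rho_{k0}=\omega\rho+\sqrt{1-\omega^2}\sqrt{1-\rho^2}\,\zeta.$$
Here $\rho,\Delta,\zeta$ are independent, and $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^\nu$. In particular $E(\nu^2\zeta^4)\le3$. Also $\Delta\le2|V_k-V_0|/|V_0|$, so
$$E\Delta^4\le16\big(E|V_k-V_0|^8\,E|V_0|^{-8}\big)^{1/2}\le C(1-r_k)^2.$$

On $\{Y_{00}>-y\}$, identity (3) gives $1-\rho^2\le2(1-t^2)=2\nu t^2/u^2$. If in addition $u^2\Delta^2\le\epsilon$, then
$$Y_{k0}>-y-\epsilon/2-u\Delta\sqrt{2\nu}\,|\zeta|.$$
The probability in the lemma is therefore at most
$$P(Y_{00}>-1)\Big[P(u^2\Delta^2>\epsilon)+P\big(u\Delta\sqrt{2\nu}\,|\zeta|\ge\epsilon/2\big)\Big].$$
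Lemma 2.4 and Markov's inequality complete the proof. □

### 5.3. Proof of Lemma 2.7

For $k\in\Gamma$, write $\sigma_kV_k=|r_k|V_0+G_k/u$. The family $(G_k)$ is normal and independent of $V_0$. Its coordinate sequences are i.i.d., with covariance
$$u^2\big(|r_{k-l}|-|r_k||r_l|\big)\to\tfrac12(\gamma_k+\gamma_l-\gamma_{k-l})=EW_kW_l.$$
Define $G_l'$ in the same way. The event $A_{00}$ depends only on $(U_0,U_0')$, which is independent of $(|V_0|,|V_0'|,G,G')$. All statements below are conditional on $A_{00}$.

Let $G_k^\perp$ be the component of $G_k$ orthogonal to $U_0$, and set
$$D_k=\frac{G_k^\perp}{|r_k||V_0|+\langle G_k,U_0\rangle/u}.$$
The denominator is $\sqrt\nu(1+o_P(1))$. With probability tending to one, $\sigma_kU_k$ is therefore the unit vector in the direction of $U_0+D_k/u$. Define $D_l'$ analogously.

With $\rho=\rho_{00}$, write $U_0'=\rho U_0+\sqrt{1-\rho^2}\,e$ and $U_0=\rho U_0'+\sqrt{1-\rho^2}\,e'$. Then
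$$\sigma_k\sigma_l\rho_{kl}=\frac{\rho+u^{-1}\sqrt{1-\rho^2}\big(\langle D_k,e\rangle+\langle D_l',e'\rangle\big)+u^{-2}\langle D_k,D_l'\rangle}{(1+|D_k|^2/u^2)^{1/2}(1+|D_l'|^2/u^2)^{1/2}}.\tag{7}$$

By Lemma 2.4, $Y_{00}$ converges in law to $\mathcal E$. Hence (3) gives $\sqrt{1-\rho^2}=(1+o_P(1))\,t\sqrt\nu/u$. The law of large numbers gives $|D_k|^2\to\gamma_k$ and $|D_l'|^2\to\gamma_l$ in probability. Since $G$ and $G'$ are independent, $\langle D_k,D_l'\rangle=O_P(\nu^{-1/2})=o_P(t)$. Substituting in (7),
$$u^2(\sigma_k\sigma_l\rho_{kl}/t-1)=Y_{00}+\langle G_k,e\rangle-\frac{\gamma_k}2+\langle G_l',e'\rangle-\frac{\gamma_l}2+o_P(1).$$
The families $(\langle G_k,e\rangle)_k$ and $(\langle G_l',e'\rangle)_l$ are normal, independent of each other and of $Y_{00}$. Each converges in law to $W$. □

### 5.4. Proof of Lemma 2.8

*Step 1: proof of (i).* Put $\Xi_{kl}=S_k+S_l'$. Tilting a normal family shifts its means and preserves its covariances. Under the probability measure $e^{S_j}dP$, the mean of $S_k-S_j$ is $-\gamma_{k-j}/2$. It follows that, under $e^{\Xi_\alpha}dP$, the family $(\Xi_\beta-\Xi_\alpha)_\beta$ has the original law of $(\Xi_{\beta-\alpha})_\beta$.

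For $\mathcal B=\{0,\dots,K-1\}^2$, with empty maxima equal to zero, we obtain
$$E\max_{\alpha\in\mathcal B}e^{\Xi_\alpha}=\sum_{\alpha\in\mathcal B}E\Big(e^{\Xi_\alpha}-\max_{\beta\in\mathcal B,\,\beta\succ\alpha}e^{\Xi_\beta}\Big)_+=\sum_{\alpha\in\mathcal B}P\big(\mathcal E+\Xi_{\beta-\alpha}\le0\text{ for all }\beta\in\mathcal B,\ \beta\succ\alpha\big).$$
Divided by $K^2$, the right side tends to the probability in (i) as $K\to\infty$. The left side equals $H_K(\gamma)^2$, where $H_K(\gamma)=E\max_{0\le k<K}e^{S_k}$. The same computation with one index gives $H_K(\gamma)/K\to h(\gamma)$. This proves (i).

*Step 2: the inequality in (ii).* Let $Z\sim N(0,1)$ be independent of $W$. For $s\in[0,1]$, set
$$\gamma_k^s=(1-s)a^2k^2+s\gamma_k,\qquad S_k^s=\sqrt{1-s}\,akZ+\sqrt s\,W_k-\gamma_k^s/2.$$
For $\beta>1$, the function $\Psi(x)=(\sum_{0\le k<K}e^{\beta x_k})^{1/\beta}$ satisfies $\sum_l\partial_{kl}\Psi=\partial_k\Psi$, and $\partial_{kl}\Psi\le0$ for $k\ne l$. Gaussian integration by parts gives
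$$\frac d{ds}E\Psi(S^s)=-\frac14\sum_{k\ne l}\big(\gamma_{k-l}-a^2(k-l)^2\big)\,E\,\partial_{kl}\Psi(S^s)\ge0.$$
Letting $\beta\to\infty$, dividing by $K$, and letting $K\to\infty$ shows that $h(\gamma^s)$ is nondecreasing in $s$.

For every $s$,
$$P(\mathcal E+S_1^s\le0)=E(1-e^{S_1^s})_+=\Theta\big(\sqrt{\gamma_1^s}\big).\tag{8}$$
At $s=0$ we have $S_k^0\le kS_1^0$ for $k\ge1$, so the constraint at $k=1$ implies all the others. Hence $h(\gamma)\ge h(\gamma^0)=\Theta(a)$. If $\gamma_1=a^2$, then (8) with $s=1$ gives the reverse inequality.

*Step 3: strictness.* Suppose $\gamma_1>a^2$, and take $s>0$ with $s\gamma_1\le a^2/2$. For $k\ge2$, the event $\{\mathcal E+S_1^s\le0<\mathcal E+S_k^s\}$ implies $S_k^s-kS_1^s>0$. This normal variable has mean at most $-a^2k^2/8$ and variance at most $4sk^2\gamma_1$. By (8),
$$h(\gamma)\ge h(\gamma^s)\ge\Theta\Big(\sqrt{a^2+s(\gamma_1-a^2)}\Big)-\sum_{k\ge2}\exp\Big(-\frac{a^4k^2}{512\,s\gamma_1}\Big).$$
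As $s\downarrow0$, the first term exceeds $\Theta(a)$ by a quantity of order $s$, while the sum is $o(s)$. Thus $h(\gamma)>\Theta(a)$. □
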